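# A short proof of the error bound for thresholded spectral topic modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran, Liu and Donnat showed that their Thresholded Topic-SCORE procedure estimates a sparse topic-word matrix with an $\ell_1$-error that involves the vocabulary size only through a logarithm. We give a short, self-contained proof of this theorem, for the same estimator and under the same assumptions. The matrix that the procedure diagonalizes is a multiple of the empirical distribution of word pairs. Hence it is non-negative, and one Chernoff bound controls all the randomness in the problem. Its eigenvalue equation then expresses the computed eigenvectors as the topic-word matrix times a random invertible matrix, plus a small remainder. The procedure cancels this random matrix, so its limit never has to be identified. The proof needs no population eigenvectors, no gap between the two largest eigenvalues, and no eigenvector perturbation theorem.

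**Keywords:** topic models, $\ell_q$-sparsity, SCORE normalization, vertex hunting, word co-occurrence

## 1. Introduction

Spectral methods for topic modeling recover topics from a few eigenvectors of a matrix of word counts. They are easy to describe but laborious to analyze, because they divide by eigenvector entries that can be very small. This paper shortens the analysis of one such method, the Thresholded Topic-SCORE (TTS) of Tran, Liu and Donnat (2023).

### 1.1 The statistical model

We work with the probabilistic Latent Semantic Indexing model of Hofmann (1999). There are $n$ documents, $p$ words and a fixed number $K$ of topics. The unknown matrices $A\in\mathbb R^{p\times K}$ and $W\in\mathbb R^{K\times n}$ have probability vectors as columns.

Document $i$ consists of words $w_{i1},\dots,w_{iN}$ drawn from column $i$ of $D_0:=AW$, and all $nN$ draws are independent. We observe the frequencies
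$$D_{ji}:=\frac1N\,\#\{a: w_{ia}=j\},$$
so the columns of $ND$ are independent multinomial vectors. The aim is to estimate $A$ up to the order of its columns. We take $N\ge2$, since the matrix used by TTS vanishes when $N=1$.

### 1.2 Related works and sources of difficulty

#### 1.2.1 Existing analyses of Topic-SCORE

Topic-SCORE is due to Ke and Wang (2022) and builds on the SCORE normalization of Jin (2015). Ke and Wang (2024) sharpen its analysis for short documents, using decoupling and a refined perturbation bound, under a lower bound on all word frequencies. Fan, Ke and Shi (2026) allow $K$ to grow.

Tran et al. (2023) handle arbitrarily rare words by thresholding, and Liu and Donnat (2025) carry this approach over to tensors. Our subject is the main result, Theorem 7, of Tran et al. (2023). That paper has since appeared in journal form, but our comparisons and numbering refer to the arXiv version. Its proof is the simplest earlier one known to us, and it has four stages.

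1. **Concentration.** The noise is split into linear, quadratic and diagonal terms, each with its own Bernstein bound.
2. **Population eigenvectors.** The top eigengap and the Perron vector of a non-symmetric $K\times K$ matrix are bounded below by a compactness argument. The bound on the Perron vector is transferred to the thresholded vocabulary using the differentiability of eigenvectors.
3. **Row-wise perturbation.** Sample and population eigenvectors are matched, row by row, through two applications of Lemma F.1 of Ke and Wang (2022).
4. **Propagation.** The errors are followed through vertex hunting and normalization.

#### 1.2.2 Ideas we borrow

Using the eigenvalue equation to define a random change of basis is a standard device in factor analysis (Bai and Ng, 2002; Bai, 2003). The unbiased word co-occurrence matrix is used by Arora et al. (2013), and more recently by Fan et al. (2026).

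Our concentration lemma combines the square-root form of the binomial tail bound (Okamoto, 1959) with the reduction of U-statistics to independent sums (Hoeffding, 1963, Section 5). Tran et al. use the latter for their quadratic term. The simplex geometry and the propagation estimates in Appendix D follow Ke and Wang (2022) and Tran et al. (2023), with a different reference simplex. We prove everything we need from these sources.

### 1.3 Our contributions

- We replace the first stage above by a single scalar inequality (Lemma 1).
- We replace the second and third stages by one algebraic identity and a short positivity argument (Lemma 3). This is the main simplification. SCORE normalization requires the random change of basis to have a positive first column, and we deduce this from the non-negativity of the *sample* matrix.
- We obtain the full theorem (Theorem 1) for every fixed threshold constant $\alpha>0$. The original proof requires $\alpha>2$, whereas its authors recommend $\alpha=0.005$ in practice.

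### 1.4 Notations

For a matrix $X$, the symbols $X_{j*}$, $X_{*k}$, $X_{J*}$ and $X_{JJ}$ denote a row, a column, a set of rows and a principal submatrix. We write $\|X\|_1$ for the sum of the absolute entries and $\|X\|_{\rm op}$ for the operator norm. Singular values $\sigma_k(X)$ and eigenvalues $\lambda_k(X)$ are listed in decreasing order. Set
$$p_n:=\max(p,n)\ge2,\qquad \tau:=\sqrt{\frac{\log p_n}{nN}},\qquad \Sigma_W:=\frac1nWW^T,$$
$$h_j:=\sum_{k=1}^KA_{jk},\qquad \hat\mu_j:=\frac1n\sum_{i=1}^nD_{ji},\qquad \mu_j:=\mathbb E\hat\mu_j .$$

The positive constants $c,C,\tau_0$ depend only on $K$ and on the constants $\alpha,\alpha_-,c_0,L$ introduced below, and also on $q$ where sparsity is used. The values of $c$ and $C$ vary between occurrences, and $\tau_0$ is chosen sufficiently small.

Besides the inequalities of Markov and Jensen, we use two textbook facts about symmetric matrices (Horn and Johnson, 2012). Weyl's inequality states that $|\lambda_k(X+Y)-\lambda_k(X)|\le\|Y\|_{\rm op}$. Rayleigh's principle states that $u^TXu\le\lambda_1(X)$ for unit vectors $u$, with equality exactly when $Xu=\lambda_1(X)u$.

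## 2. The TTS procedure and its theoretical properties

### 2.1 Estimation procedure and oracle target

Word $j$ is an *anchor word* for topic $k$ if $A_{jk}$ is the only nonzero entry of $A_{j*}$. A point cloud in $\mathbb R^{K-1}$ is *ideal* if it lies in the convex hull of $K$ of its own points that are affinely independent. These points are its *vertices*. A *vertex hunting procedure* $\mathcal V$ maps any point cloud in $\mathbb R^{K-1}$ to $K$ points of that space.

**Definition 1 (TTS; Tran et al., 2023).** Fix $\alpha>0$ and a vertex hunting procedure $\mathcal V$.

1. *(Thresholding)* Keep the words in $J:=\{j:\hat\mu_j\ge\alpha\tau\}$.
2. *(Spectral decomposition)* Put $G:=DD^T-\frac nN\operatorname{diag}(\hat\mu)$. Let $\hat\Xi=[\hat\xi_1,\dots,\hat\xi_K]$ consist of orthonormal eigenvectors for the $K$ largest eigenvalues of $G_{JJ}$, with $\hat\xi_1$ signed to be positive.
3. *(Elementwise division)* For $j\in J$, put $\hat r_j:=(\hat\xi_2(j),\dots,\hat\xi_K(j))^T/\hat\xi_1(j)$.
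4. *(Vertex hunting)* Let $\hat v_1,\dots,\hat v_K$ be the output of $\mathcal V$ on $\{\hat r_j\}_{j\in J}$.
5. *(Weights)* For $j\in J$, solve
$$\hat Q\hat\pi_j^\diamond=\binom1{\hat r_j},\qquad\text{where }\hat Q:=\begin{pmatrix}1&\cdots&1\\ \hat v_1&\cdots&\hat v_K\end{pmatrix}.$$
Let $\hat\pi_j$ be the positive part of $\hat\pi_j^\diamond$, rescaled to unit $\ell_1$-norm. Let $\hat\Pi$ have rows $\hat\pi_j^T$.
6. *(Normalization)* Obtain $\hat A_{J*}$ by rescaling each column of $\operatorname{diag}(\hat\xi_1)\hat\Pi$ to unit $\ell_1$-norm, and put $\hat A_{J^c*}:=0$.

Write $B:=A_{J*}$. The *oracle target* $\tilde A_{J*}$ is $B$ with each column rescaled to unit $\ell_1$-norm, as in equation (10) of Tran et al.

To define these objects for all data, we leave zero columns unscaled. If a step of Definition 1 cannot be carried out, $\hat A_{J*}$ may be any matrix whose columns have $\ell_1$-norm at most one.

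### 2.2 Error bounds for $\hat A$ under separability

The assumptions are those of Tran et al. Fix $c_0\in(0,1)$, $\alpha_->1$ and $L>0$.

**Assumption 1 (Conditioning).** $\sigma_K(A)\ge c_0\sqrt K$ and $\lambda_K(\Sigma_W)\ge c_0$.

**Assumption 2 (Topic overlap).** Every entry of $A^TA$ is at least $c_0$.

**Assumption 3 (Separability).** The set $J_-:=\{j:\mu_j>\alpha_-\alpha\tau\}$ contains an anchor word for every topic.

**Assumption 4 (Vertex hunting).** On an ideal point cloud, $\mathcal V$ returns the vertices. Its outputs on two clouds $\{x_j\}$ and $\{x_j'\}$ can be labeled so that $\max_k\|v_k-v_k'\|_2\le L\max_j\|x_j-x_j'\|_2$.

**Assumption 5 (Column-wise $\ell_q$-sparsity).** For a fixed $q\in(0,1)$ and some $s>0$, which may grow with $n$, the ordered entries $A_{(1)k}\ge\dots\ge A_{(p)k}$ of each column satisfy $jA_{(j)k}^q\le s$ for all $j$.

Our starting point is an interpretation of $G$. Let $\hat P$ be the empirical distribution of ordered pairs of words occupying distinct positions in the same document:
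$$\hat P_{jl}:=\frac1{nN(N-1)}\sum_{i=1}^n\sum_{a\ne b}\mathbf 1\{w_{ia}=j,\ w_{ib}=l\}.$$
The matrix $N^2DD^T$ counts the same pairs with $a=b$ allowed, and the terms with $a=b$ add up to $nN\operatorname{diag}(\hat\mu)$. Therefore
$$G=n\Big(1-\frac1N\Big)\hat P,\qquad \sum_l\hat P_{jl}=\hat\mu_j,\qquad P:=\mathbb E\hat P=A\Sigma_WA^T. \tag{1}$$
So Step 2 computes eigenvectors of the non-negative matrix $\hat P_{JJ}$, and Step 1 thresholds a marginal of $\hat P$. One inequality serves both steps.

**Lemma 1 (Concentration).** *Let $\mathcal E$ be the event that, for all words $j,l$,*
$$\Big|\sqrt{\hat P_{jl}}-\sqrt{P_{jl}}\Big|\le4\tau\qquad\text{and}\qquad\Big|\sqrt{\hat\mu_j}-\sqrt{\mu_j}\Big|\le4\tau .$$
*Then $\mathbb P(\mathcal E)\ge1-4p_n^{-3}$.*

The proof is in Appendix A. The rest of the argument is deterministic, so the dependence between $J$ and the data plays no role. **In Lemmas 2–4 we suppose that Assumptions 1–4 hold, that $\mathcal E$ occurs and that $\tau\le\tau_0$.**

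**Lemma 2 (Effect of thresholding).**

*(a) We have $J_-\subseteq J$. Moreover, $h_j\ge c\tau$ for $j\in J$, and $h_j\le C\tau$ for $j\notin J$.*

*(b) All entries and all eigenvalues of $B^TB$ are at least $c$. In particular, $|J|\ge K$.*

*(c) The matrix $E:=(\hat P-P)_{JJ}$ satisfies $\|E_{j*}\|_2\le C\sqrt\tau\,h_j$ for all $j\in J$.*

See Appendix B. The next lemma, proved in Appendix C, compares the computed eigenvectors directly with $B$.

**Lemma 3 (Factorization of $\hat\Xi$).** *The vector $\hat\xi_1$ can be signed so that $\hat\xi_1(j)\ge ch_j$ for all $j\in J$. With this sign,*
$$\hat\Xi=BV+\Delta, \tag{2}$$
*where $V\in\mathbb R^{K\times K}$ has singular values in $[c,C]$, $\min_kV_{k1}\ge c$, and $\|\Delta_{j*}\|_2\le C\sqrt\tau\,h_j$ for all $j\in J$.*

The matrix $V$ is random, and we make no attempt to approximate it. Steps 3–5 remove all of it except its first column. To state this, define for $j\in J$
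$$\theta_j:=\sum_kA_{jk}V_{k1}>0,\qquad \pi_j(k):=\frac{A_{jk}V_{k1}}{\theta_j}. \tag{3}$$

**Lemma 4 (Error bound for $\hat\Pi$).** *The matrix $\hat Q$ is invertible, and after relabeling the vertices $\hat v_k$ we have $\max_{j\in J}\|\hat\pi_j-\pi_j\|_1\le C\sqrt\tau$.*

Step 6 then removes the factors $V_{k1}$, which gives the main result. Lemma 4 and the theorem are proved in Appendix D.

**Theorem 1 (Estimation error for $\hat A$; Tran et al., 2023).** *Let Assumptions 1–4 hold. With probability at least $1-4p_n^{-3}$, and after a permutation of the columns of $\hat A$,*
$$\|\hat A_{J*}-\tilde A_{J*}\|_1\le C\left(\frac{\log p_n}{nN}\right)^{1/4}. \tag{4}$$
*If Assumption 5 holds as well, then on the same event*
$$\|\tilde A_{J*}-A_{J*}\|_1\le\|A_{J^c*}\|_1\le Cs\left(\frac{\log p_n}{nN}\right)^{\frac{1-q}2}, \tag{5}$$
*with equality on the left whenever $B$ has no zero column, and*
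$$\|\hat A-A\|_1\le C\left[\left(\frac{\log p_n}{nN}\right)^{1/4}+s\left(\frac{\log p_n}{nN}\right)^{\frac{1-q}2}\right]. \tag{6}$$

**Remark 1 (Comparison with the original statement).** The failure probability is $o(p_n^{-1})$, as in the original. We impose no relation among $n$, $N$ and $p$, and we do not need the condition $s\tau^{1-q}=o(1)$. Tran et al. define $\tilde A$ only when $B$ has no zero column, so (5) includes the equality that they state.

That case always holds on $\mathcal E$ when $\tau\le\tau_0$, by Lemma 2(b). For their constants $\alpha=8$ and $\alpha_-=2$, it holds on $\mathcal E$ for every $\tau$. Indeed, $j\in J_-$ gives $16\tau<\mu_j\le1$, so $\sqrt{\hat\mu_j}>4\sqrt\tau-4\tau>3\sqrt\tau$ and $j\in J$.

**Remark 2 (Unequal document lengths).** Suppose the lengths $N_i\ge2$ have average $N$ and satisfy $\max_iN_i\le\kappa\min_iN_i$. Make the diagonal correction document by document, taking $G:=DD^T-\sum_iN_i^{-1}\operatorname{diag}(D_{*i})$. Theorem 1 then holds with constants that also depend on $\kappa$, after two changes to the proof.

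First, put $\omega_i:=1-1/N_i\in[\frac12,1]$ and redefine $\hat P:=G/n$. Its mean is $A\Sigma'A^T$, where $\Sigma':=n^{-1}\sum_i\omega_iW_{*i}W_{*i}^T$. We have $0\le\Sigma'\le\Sigma_W$ entrywise and $\lambda_K(\Sigma')\ge c_0/2$, so $\Sigma'$ can replace $\Sigma_W$ in the bounds involving $P$.

Second, in Appendix A take $\lfloor\min_iN_i/2\rfloor$ pairs from every document, and weight the indicators by $\omega_i$ when treating $\hat P_{jl}$. By convexity, (7) holds for summands in $[0,1]$. Lemma 1 follows with $4\sqrt\kappa\,\tau$ in place of $4\tau$.

## 3. Conclusion and future works

The error bound for TTS rests on two facts. The procedure diagonalizes a table of pair frequencies, and its later steps tolerate any well-conditioned change of basis whose first column is bounded below. Convergence of the eigenvectors themselves is unnecessary.

We have not addressed two supplementary topics in Tran et al., namely the estimation of $K$ and the relaxation of separability. Assumptions 3 and 4 enter our error estimates only through the vertex bound (11). It would be useful to find conditions without anchor words that give this bound uniformly over the matrices $V$ of Lemma 3.

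## Appendix A. Concentration of pair frequencies

**Proof of Lemma 1.** Fix a set $S$ of ordered pairs of words. Put $X:=\sum_{(j,l)\in S}\hat P_{jl}$ and $\nu:=\mathbb EX$. Let $Y$ be the average of the $m:=n\lfloor N/2\rfloor$ independent indicators
$$\mathbf 1\{(w_{i,2a-1},w_{i,2a})\in S\},\qquad 1\le i\le n,\quad 1\le a\le\lfloor N/2\rfloor .$$
Given $D$, the words of each document are in uniformly random order, so $\mathbb E[Y\mid D]=X$. By Jensen's inequality, independence and $1+z\le e^z$,
$$\mathbb Ee^{\gamma mX}\le\mathbb Ee^{\gamma mY}\le\exp\{m\nu(e^\gamma-1)\}\qquad\text{for all }\gamma\in\mathbb R. \tag{7}$$

If $\nu=0$, then $X=0$ almost surely. Otherwise, let $x>0$ and apply Markov's inequality with $e^\gamma=x/\nu$. This bounds $\mathbb P(X\ge x)$ when $x\ge\nu$, and $\mathbb P(X\le x)$ when $x\le\nu$, by
$$\exp\{-m(x\log(x/\nu)-x+\nu)\}\le\exp\{-m(\sqrt x-\sqrt\nu)^2\}.$$
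Here we used $\log(x/\nu)=2\log\sqrt{x/\nu}\ge2(1-\sqrt{\nu/x})$.

Take $\sqrt x=\sqrt\nu\pm4\tau$, noting that $\sqrt X<\sqrt\nu-4\tau$ is impossible if $\sqrt\nu\le4\tau$. Since $m\ge nN/3$,
$$\mathbb P\big(|\sqrt X-\sqrt\nu|>4\tau\big)\le2e^{-16m\tau^2}\le2p_n^{-5}.$$
By (1), a union bound over the $p^2$ singletons and the $p$ sets $\{j\}\times\{1,\dots,p\}$ completes the proof. ∎

## Appendix B. Properties of the retained words

We first record some immediate bounds. The columns of $A$ are probability vectors, so $\sum_jh_j=K$ and $\|B\|_{\rm op}\le\sqrt K$. The entries of $\Sigma_W$ are non-negative and sum to one, so $\|\Sigma_W\|_{\rm op}\le1$ and $P_{jl}\le h_jh_l$. The diagonal entries of $\Sigma_W$ are at least $c_0$ by Assumption 1. Consequently,
$$c_0\le\sum_{k'}\Sigma_W(k,k')=\frac1n\sum_iW_{ki}\le1,\qquad\text{and so}\qquad c_0h_j\le\mu_j\le h_j. \tag{8}$$

**Proof of Lemma 2.** (a) On $\mathcal E$, for $\tau_0$ small enough,
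$$j\in J\ \Longrightarrow\ \sqrt{\mu_j}\ge\sqrt{\alpha\tau}-4\tau\ge\sqrt{\alpha\tau/2},$$
$$j\notin J\ \Longrightarrow\ \sqrt{\mu_j}\le\sqrt{\alpha\tau}+4\tau\le\sqrt{\alpha_-\alpha\tau}.$$
The second line gives $J_-\subseteq J$, and (8) gives both bounds on $h_j$.

(b) The $(k,k')$ entry of $A^TA-B^TB$ is non-negative and equals
$$\sum_{j\notin J}A_{jk}A_{jk'}\le C\tau\sum_jA_{jk'}=C\tau .$$
The claim follows from Assumptions 1 and 2 and Weyl's inequality.

(c) For $j,l\in J$, the event $\mathcal E$ and part (a) give
$$|E_{jl}|\le4\tau\big(2\sqrt{P_{jl}}+4\tau\big)\le C\tau\sqrt{h_jh_l}.$$
Squaring and summing over $l$ yields $\|E_{j*}\|_2\le C\tau\sqrt{h_j}$. This is at most $C\sqrt\tau\,h_j$ because $h_j\ge c\tau$. ∎

## Appendix C. Factorization of the sample eigenvectors

**Proof of Lemma 3.** *The identity.* By (1), $\hat P_{JJ}=B\Sigma_WB^T+E$. Lemma 2 gives
$$\lambda_K(B\Sigma_WB^T)\ge c_0\lambda_K(B^TB)\ge c,\qquad \|E\|_{\rm op}\le\sum_{j\in J}\|E_{j*}\|_2\le C\sqrt\tau .$$
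By Weyl's inequality and $\|\hat P\|_1=1$, the $K$ largest eigenvalues $\lambda_1,\dots,\lambda_K$ of $\hat P_{JJ}$ lie in $[c,1]$. Put $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$. For any choice of corresponding orthonormal eigenvectors, the equation $\hat\Xi=\hat P_{JJ}\hat\Xi\Lambda^{-1}$ is exactly (2), with
$$V:=\Sigma_WB^T\hat\Xi\Lambda^{-1},\qquad \Delta:=E\hat\Xi\Lambda^{-1}. \tag{9}$$

As $\|\hat\Xi\Lambda^{-1}\|_{\rm op}\le C$, we get $\|V\|_{\rm op}\le C$, $\|\Delta\|_{\rm op}\le C\sqrt\tau$ and $\|\Delta_{j*}\|_2\le C\sqrt\tau\,h_j$. For every unit vector $x$,
$$1=\|\hat\Xi x\|_2\le\sqrt K\,\|Vx\|_2+C\sqrt\tau ,$$
so $\sigma_K(V)\ge c$.

*The first column.* Suppose for now that $\hat\xi_1\ge0$ entrywise. Then $V_{*1}\ge0$ by (9), and $\|V_{*1}\|_1\ge\sigma_K(V)\ge c$. By Lemma 2(b), every entry of
$$B^T\hat\xi_1=B^TB\,V_{*1}+B^T\Delta_{*1}$$
is at least $c\|V_{*1}\|_1-C\sqrt\tau$, and hence at least a positive constant. By (8), the same is true of every entry of $V_{*1}=\lambda_1^{-1}\Sigma_WB^T\hat\xi_1$. Now (2) gives $\hat\xi_1(j)\ge(c-C\sqrt\tau)h_j\ge ch_j/2>0$.

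*The sign.* Any unit eigenvector for $\lambda_1$ can serve as $\hat\xi_1$ above. We have therefore shown that every non-negative eigenvector for $\lambda_1$ is strictly positive.

Let $u$ be an arbitrary unit eigenvector for $\lambda_1$, and let $|u|$ be its entrywise absolute value. Since $\hat P\ge0$ entrywise, $|u|^T\hat P_{JJ}|u|\ge u^T\hat P_{JJ}u=\lambda_1$. By Rayleigh's principle, $|u|$ lies in the same eigenspace as $u$, and so does the non-negative vector $|u|-u$. This vector is thus either zero or strictly positive, which means that $u\ge0$ or $u<0$. Hence $\hat\xi_1$ can always be signed to be non-negative. ∎

## Appendix D. Estimation errors of $\hat\Pi$ and $\hat A$

For nonzero vectors $x$ and $y$, adding and subtracting $x/\|y\|_1$ shows that
$$\left\|\frac x{\|x\|_1}-\frac y{\|y\|_1}\right\|_1\le\frac{2\|x-y\|_1}{\|y\|_1}. \tag{10}$$

**Proof of Lemma 4.** Define $v_1,\dots,v_K\in\mathbb R^{K-1}$ by
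$$Q:=V^T\operatorname{diag}(V_{*1})^{-1}=\begin{pmatrix}1&\cdots&1\\ v_1&\cdots&v_K\end{pmatrix},$$
and put $r_j:=\sum_k\pi_j(k)v_k$ for $j\in J$. By Lemma 3, the singular values of $Q$ lie in $[c,C]$, so the $v_k$ are bounded and affinely independent. Each $\pi_j$ in (3) is a probability vector, and $r_j=v_k$ when $j$ is an anchor word for topic $k$. By Assumption 3 and Lemma 2(a), the cloud $\{r_j\}_{j\in J}$ is therefore ideal, with vertices $v_1,\dots,v_K$.

Row $j$ of (2) reads
$$\hat\xi_1(j)\binom1{\hat r_j}=\theta_j\binom1{r_j}+\Delta_{j*}^T .$$
Its first coordinate says that $\theta_j=\hat\xi_1(j)-\Delta_{j1}$. Substituting this gives
$$\hat\xi_1(j)\binom0{\hat r_j-r_j}=\Delta_{j*}^T-\Delta_{j1}\binom1{r_j}.$$
The right side has norm at most $C\sqrt\tau\,h_j$, while $\hat\xi_1(j)\ge ch_j$. Hence $\|\hat r_j-r_j\|_2\le C\sqrt\tau$. By Assumption 4, after relabeling,
$$\max_k\|\hat v_k-v_k\|_2\le C\sqrt\tau . \tag{11}$$

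It follows that $\|\hat Q-Q\|_{\rm op}\le C\sqrt\tau$ and $\sigma_K(\hat Q)\ge c$. The identity
$$\hat Q(\hat\pi_j^\diamond-\pi_j)=\binom0{\hat r_j-r_j}+(Q-\hat Q)\pi_j$$
then gives $\|\hat\pi_j^\diamond-\pi_j\|_1\le C\sqrt\tau$. The entries of $\hat\pi_j^\diamond$ sum to one, so its positive part is nonzero. Taking the positive part does not increase the distance to $\pi_j\ge0$, and by (10) rescaling at most doubles it. ∎

**Proof of Theorem 1.** We work on $\mathcal E$, which has the required probability by Lemma 1.

*Estimation error.* If $\tau>\tau_0$, then (4) holds because its left side is at most $2K$. Let $\tau\le\tau_0$. Since $\theta_j\le Ch_j$, Lemmas 3 and 4 give
$$\|\hat\xi_1(j)\hat\pi_j-\theta_j\pi_j\|_1\le|\Delta_{j1}|+\theta_j\|\hat\pi_j-\pi_j\|_1\le C\sqrt\tau\,h_j .$$
Summing over $j\in J$ and using (3), we obtain
$$\big\|\operatorname{diag}(\hat\xi_1)\hat\Pi-B\operatorname{diag}(V_{*1})\big\|_1\le C\sqrt\tau .$$
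Column $k$ of the second matrix has $\ell_1$-norm at least $V_{k1}\|B_{*k}\|_2\ge c$, by Lemmas 2(b) and 3. In particular, neither matrix has a zero column. Rescaling their columns produces $\hat A_{J*}$ and $\tilde A_{J*}$ respectively, so (10) proves (4).

*Approximation error.* Rescaling a nonzero column $B_{*k}$ moves it in $\ell_1$-norm by exactly $1-\|B_{*k}\|_1=\sum_{j\notin J}A_{jk}$, and a zero column does not move. This proves the left part of (5), including the case of equality.

For $j\notin J$ we have $A_{jk}\le C\tau$. This follows from Lemma 2(a) if $\tau\le\tau_0$, and from $A_{jk}\le1$ otherwise. By Assumption 5, at most $st^{-q}$ entries of a column exceed $t>0$. Therefore
$$\sum_{j\notin J}A_{jk}=\int_0^{C\tau}\#\{j\notin J:A_{jk}>t\}\,dt\le\int_0^{C\tau}st^{-q}\,dt=\frac{s(C\tau)^{1-q}}{1-q}.$$
Summing over $k$ completes the proof of (5).

Finally, $\|\hat A-A\|_1\le\|\hat A_{J*}-\tilde A_{J*}\|_1+2\|A_{J^c*}\|_1$, which gives (6). ∎
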